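# Sharp disturbance gains for two classes of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which disturbance gains a finite-dimensional, time-invariant controller can impose on the two classes of uncertain systems recently studied by Messineo, while keeping the whole closed loop input-to-state stable. The uncertain parameters range over known compact sets and the measurements are exact. No bound on the disturbances is known.

The class $\mathcal C_1$ consists of strict-feedback systems with $r$ measured coordinates and unmeasured Hurwitz zero dynamics. Unbounded gains from the $j$-th disturbance to the $i$-th coordinate, $i\le j$, can be assigned if and only if, for $j<r$, they dominate a positive multiple of $s^{(r+1-i)/(r-j)}$ near $s=0$. A static discontinuous feedback suffices.

The class $\mathcal C_2$ consists of minimum-phase systems of relative degree $r\ge2$ with output-dependent nonlinearities and a matched disturbance. Gains $\gamma_y$ to the output and $\gamma_x$ to the unmeasured state can be assigned by output feedback if and only if $\gamma_y(s)\to\infty$ and $\gamma_x(s)/s^{1-1/r}\to\infty$ as $s\to\infty$. Both gains may vanish on any prescribed interval $[0,D]$, which gives global exact rejection by a discontinuous controller. A smooth controller exists if and only if, in addition, both gains are at least linear near zero.

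## 1 Introduction

Messineo [1] designs global robust controllers that attenuate bounded disturbances to an arbitrarily small level in two classes of nonlinear systems. The present paper asks how the response of *one* controller can depend on the size of the disturbance, over all sizes at once. For both classes the answer is a necessary and sufficient condition on the gain functions.

The class $\mathcal C_1$ is formed by strict-feedback systems with unmeasured Hurwitz zero dynamics and a disturbance in each measured channel. Theorem 3 of [1] gives input-to-state stability (ISS) with a small linear gain to the backstepping errors. More is known. The gain assignment technique of Jiang, Teel and Praly [2] imposes nonlinear gains on triangular systems; see also [3] and the survey [4]. Homogeneous sliding modes give power-law accuracies for perturbed integrator chains [5]. For a larger class of plants, Karafyllis, Aslanidis and Krstic [6] obtain an ultimate output bound independent of the disturbance size. Their adaptive gain never decreases, so their closed loop is not ISS.

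Theorem 3 below characterizes the assignable arrays of unbounded gains from the $j$-th disturbance to the $i$-th original coordinate, $i\le j$. The only obstruction is a power law at zero, and it applies to dynamic controllers as well. Every array that respects it is assigned by a static feedback. The proof combines the recursive max-type Lyapunov functions of gain assignment [3] with the sliding-mode weights of [5]. A dead zone in the change of coordinates removes the singularities that these weights would otherwise cause.

The class $\mathcal C_2$ is formed by the minimum-phase output-feedback systems of Marino and Tomei [7], forced by a matched disturbance. Theorem 5 of [1] gives boundedness and a small ultimate bound, with a controller that depends on a bound on the disturbance. Other results on related classes include almost disturbance decoupling of the output [8], a residual-error estimate for adaptive control of linear plants [9], and derivative-free funnel control [10, 11]. Funnel controllers bound the output error independently of the disturbance size, using time-varying gains that are singular at the funnel boundary. Global exact tracking is obtained in [12, 13] when a bound, or a bounding function, for the disturbance is known. The closest design in terms of gains is the bi-limit homogeneous output feedback of Andrieu, Praly and Astolfi [14]. It handles polynomially bounded nonlinearities, and its admissible degrees correspond to power gains with exponents above $1-1/r$.

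Theorem 11, the main result, characterizes all assignable gains for $\mathcal C_2$, with no growth restriction on the nonlinearities. The gain to the output can grow arbitrarily slowly. The gain to the unmeasured state must outgrow $s^{1-1/r}$, and any excess growth, however slow, is enough. The same controller can reject exactly all disturbances below a prescribed size. I am not aware of an earlier characterization of this kind for either class.

The design for $\mathcal C_2$ uses saturated feedback from a high-gain observer [15], a dynamic gain with fading memory [16], Levant's differentiator [17], and Lyapunov redesign [18]. Pairing a linear and an exact differentiator goes back to [12]. Adding a bounded rejection module to an ISS loop is the architecture of [1]. The main new step is Lemma 7, which shows that the dynamic gain reacts before the state exceeds the critical order.

**Conventions.** Disturbances are measurable, and $\|\cdot\|$ is the essential supremum on $[0,\infty)$. Write $|z|_P=(z^TPz)^{1/2}$. Differential inequalities hold almost everywhere. The derivative of a maximum of finitely many absolutely continuous functions agrees almost everywhere with that of any function attaining it.

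A *controller* with measurement $y_m$ is an inclusion
$$(\dot\chi,u)\in\mathcal F(\chi,y_m),\qquad \chi\in\mathbb R^{n_c},\quad n_c\ge0, \tag{1}$$
where $\mathcal F$ is upper semicontinuous with nonempty compact convex values and does not depend on the uncertain parameters. Thus $\mathcal F$ is bounded on bounded sets, and local solutions exist [19]. This covers continuous controllers and locally bounded discontinuous ones in Filippov's sense. The state $\chi$ may be confined to an invariant set containing $0$.

Let $X$ be the joint state of plant and controller. The closed loop is *ISS* if all maximal solutions are complete and
$$|X(t)|\le\beta(|X(0)|,t)+\bar\gamma(\|d\|), \tag{2}$$
where $d$ collects the disturbances, and $\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal K_\infty$ do not depend on the parameters. A *gain* is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$. It may vanish on an interval.

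## 2 Class $\mathcal C_1$ systems

A system belongs to $\mathcal C_1$ when it has the four properties below.

**Property 2.1.** Its equations are
$$\begin{aligned}
\dot z&=F(\bar\mu)z+G(\xi_1,\mu)\xi_1,\\
\dot\xi_i&=f_i+b_i\xi_{i+1}+d_i,\qquad 1\le i<r,\\
\dot\xi_r&=f_r+b_r(u+\Delta_m)+d_r,
\end{aligned}\tag{3}$$
with $z\in\mathbb R^n$, $\xi_i\in\mathbb R$ and $f_i=H_iz+\sum_{k\le i}K_{ik}\xi_k$. The maps $F,G$ are continuous, and $H_i,K_{ik},b_i$ are continuous functions of $(\xi_1,\dots,\xi_i,\mu)$. The constant $\bar\mu$ and the measurable signal $\mu$ take values in known compact sets.

**Property 2.2.** Every $F(\bar\mu)$ is Hurwitz.

**Property 2.3.** There is $b_0>0$ with $b_i\ge b_0$ for all $i$.

**Property 2.4.** The measurement is $\xi=(\xi_1,\dots,\xi_r)$.

Put $s_j=\|d_j\|$ for $j<r$ and $s_r=\max\{\|d_r\|,\|\Delta_m\|\}$. An array of gains $(\gamma_{ij})_{1\le i\le j\le r}$ is *assignable* if some controller makes the closed loop ISS and yields
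$$|\xi_i(t)|\le\beta(|X(0)|,t)+\max_{1\le j\le r}\gamma_{ij}(s_j),\qquad 1\le i\le r, \tag{4}$$
for some $\beta\in\mathcal{KL}$ and some functions $\gamma_{ij}\in\mathcal K_\infty$, $j<i$. The relevant condition will be
$$\liminf_{s\downarrow0}\frac{\gamma_{ij}(s)}{s^{(r+1-i)/(r-j)}}>0,\qquad 1\le i\le j<r. \tag{5}$$

**Remark 2.1.** The entries with $j<i$ cannot also be prescribed freely. Suppose that $d_j\equiv s>0$ with $j<r$, and that $|(z,\xi)|\le\varepsilon\le1$ for large times. Then $\dot\xi_j\ge s-C\varepsilon$, where $C$ depends only on the plant, and so $\varepsilon\ge s/C$. The small ultimate bound of [1, Theorem 3] should therefore be read in the error coordinates of its proof.

### 2.1 Preliminary results

**Lemma 1.** *The function $\Xi(p,w)=p+\operatorname{sgn}(w)\,(3|w|-|p|/2)_+$ has the following properties.*

1. *$|\Xi-p|\le3|w|$. Its difference quotients in $p$ lie in $[1/2,3/2]$, and those in $w$ lie in $[0,3]$.*
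2. *If $|\Xi|\le|w|$, then $p\operatorname{sgn}w\le-|w|$.*
3. *At each point, either $|\Xi|\le9|w|$, or $\Xi=p$ on a neighbourhood of that point.*

*Proof.* Point 1 follows from the formula. For point 2, by symmetry let $w>0$. If $p\ge0$, then $\Xi\ge3w+p/2>w$. If $-w<p<0$, then $\Xi=3w+3p/2>w$. For point 3, the second alternative holds if $|p|>6|w|$, and otherwise point 1 gives the first. $\square$

A *scale of order* $l\in\{0,1,\dots\}$ is an odd function with $\sigma(\rho)=\rho^lk(\rho)$ for $\rho>0$, where $k\in C^1([0,\infty))$ is positive and nondecreasing. For $l=0$, set $\sigma(0)=[-k(0),k(0)]$. For $l\ge1$, the functions $\sigma$ and $\sigma'$ are comparable to $\rho^l$ and $\rho^{l-1}$ on every interval $(0,R]$. Any function that is $O(\rho^l)$ on every such interval is dominated by a scale of order $l$.

Let $P(\bar\mu)$ solve $PF+F^TP=-I$, and put $Z=|z|_{P(\bar\mu)}$. By compactness there are $\lambda>0$ and a nondecreasing $g$ with $\dot Z\le-2\lambda Z+g(|\xi_1|)|\xi_1|$. Given a scale $\sigma_0$ of order $r$ and scales $\sigma_i$ of order $r+1-i$, $1\le i\le r+1$, define
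$$\begin{gathered}
q_0=\sigma_0^{-1}(Z),\qquad e_1=\xi_1,\qquad q_i=\sigma_i^{-1}(e_i),\\
e_{i+1}=\Xi\big(\xi_{i+1},\sigma_{i+1}(q_i)\big),\qquad V=\max_{0\le i\le r}|q_i|.
\end{gathered}\tag{6}$$
Lemma 1 gives $|\xi_i|\le4\sigma_i(V)$. Hence $V$ is continuous, positive definite and proper, uniformly in $\bar\mu$. The feedback is
$$u\in-\sigma_{r+1}(q_r), \tag{7}$$
which depends on $\xi$ only.

**Lemma 2.** *Let the gains $\gamma_{ij}$, $i\le j$, be unbounded and satisfy (5). The scales $\sigma_i$, and scales $\delta_j$ of order $r-j$ with $\delta_r(\rho)\ge\rho$, can be chosen so that:*

1. *$\gamma_{ij}(\delta_j(\rho))\ge4\sigma_i(\rho)$ for all $\rho>0$ and $i\le j$.*
2. *Along (3), (7), $\dot V\le-\alpha(V)$ for a function $\alpha$ continuous and positive on $(0,\infty)$, whenever*
$$V>0,\qquad |\Delta_m|\le\delta_r(V),\qquad |d_j|\le\delta_j(V)\quad(1\le j\le r). \tag{8}$$

*Proof.* Take $\sigma_1(\rho)=\rho^r$ and $\lambda\sigma_0(\rho)\ge g(\rho^r)\rho^r$ for $\rho>0$. Where $q_0=V>0$, this gives $\dot q_0\le-\lambda\sigma_0(V)/\sigma_0'(V)$. The other scales are chosen in the order $\delta_1,\sigma_2,\delta_2,\dots,\delta_r,\sigma_{r+1}$.

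*Choice of $\delta_j$.* The gains are unbounded, so point 1 can be met on any bounded range of $\rho$ by a constant value of $\delta_j$. This settles $j=r$. For $j<r$, condition (5) shows that $\delta_j(\rho)=k\rho^{r-j}$, with $k$ large, meets point 1 for all sufficiently small $\rho$. Hence a suitable scale of order $r-j$ exists.

*An estimate for $\dot e_i$.* By induction and Lemma 1(3), $e_i$ and $q_i$ are locally Lipschitz functions of $\xi$ wherever $q_i\ne0$. Write $\xi_{r+1}=u$, and fix $R>0$ and $\theta\in(0,1]$. We claim that, at almost all times at which (8) holds and $\theta V\le|q_i|\le V\le R$,
$$|\dot e_i-\omega_ib_i\xi_{i+1}|\le C_i(R,\theta)V^{r-i}\quad\text{for some }\omega_i\in[1/2,3/2], \tag{9}$$
where $C_i$ depends on the scales only through $\sigma_0,\dots,\sigma_i$ and $\delta_1,\dots,\delta_i$.

The bounds $Z\le\sigma_0(V)$ and $|\xi_k|\le4\sigma_k(V)$, $k\le i$, together with (8), give $\dot\xi_i=b_i\xi_{i+1}+O(V^{r-i})$ with a constant of this kind. This proves (9) for $i=1$, and also wherever $e_i=\xi_i$ locally.

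Elsewhere, Lemma 1(3) gives $\sigma_i(|q_{i-1}|)\ge\sigma_i(|q_i|)/9$. Thus $|q_{i-1}|\ge\theta'V$, with $\theta'>0$ depending on $R,\theta,\sigma_i$. By (9) for $i-1$, $\dot e_{i-1}=O(V^{r+1-i})$. Also, $\sigma_{i-1}'(q_{i-1})$ is at least a positive multiple of $V^{r+1-i}$. Therefore $\dot q_{i-1}=O(1)$ and $\frac{d}{dt}\sigma_i(q_{i-1})=O(V^{r-i})$. Lemma 1(1) now gives (9).

*Choice of $\sigma_{i+1}$.* We may take $C_i(R,1)$ nondecreasing in $R$. Choose
$$\tfrac12b_0\,\sigma_{i+1}(\rho)\ge C_i(\rho,1)\rho^{r-i}+\sigma_i'(\rho).$$
Where $|q_i|=V$, we have $\xi_{i+1}\operatorname{sgn}q_i\le-\sigma_{i+1}(V)$. This follows from Lemma 1(2) if $i<r$, and from (7) if $i=r$. Hence (9) gives $\frac d{dt}|q_i|\le-1$. Point 2 follows with $\alpha=\min\{1,\lambda\sigma_0/\sigma_0'\}$. $\square$

### 2.2 Closed-loop stability analysis

**Theorem 3.** *Let Properties 2.1–2.4 hold, and let $(\gamma_{ij})_{i\le j}$ be unbounded gains. The following are equivalent:*

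1. *The array is assignable.*
2. *The array is assignable by a static feedback of the form (7).*
3. *Condition (5) holds.*

*In particular, the gains $\gamma_{ir}$ from the matched disturbances may vanish on any bounded interval $[0,D]$.*

*Proof.* Point 2 implies point 1. Assume point 3 and apply Lemma 2. Let $\rho_*$ be the infimum of those $\rho>0$ with $\delta_j(\rho)\ge s_j$ for all $j$. By comparison, solutions are complete and
$$V(t)\le\max\{\beta_0(V(0),t),\rho_*\}$$
for some $\beta_0\in\mathcal{KL}$. If $\rho_*>0$, then $\delta_j(\rho_*)=s_j$ for some $j$. Since $\delta_j\in\mathcal K_\infty$ for $j<r$ and $\delta_r(\rho)\ge\rho$, the closed loop is ISS. Moreover, $4\sigma_i(\rho_*)\le\gamma_{ij}(s_j)$. For $i\le j$ this is Lemma 2(1), and for $j<i$ we define $\gamma_{ij}=4\sigma_i\circ\delta_j^{-1}$. This proves (4) and point 2.

Assume point 1, and fix $i\le j<r$ and constant parameters. Take $X(0)=0$, $d_j\equiv s$, and all other disturbances zero. For small $s$, (2) gives $|X|\le1$, so $u$ and all coefficients in (3) are bounded independently of $s$. Fix $L\ge1$ and put
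$$T=(s/L)^{1/(r-j)},\qquad \zeta_0(\tau)=T^{-r}z(T\tau),\qquad \zeta_k(\tau)=T^{-(r+1-k)}\xi_k(T\tau).$$
With $\zeta=(\zeta_0,\dots,\zeta_r)$ and $\zeta_{r+1}=u$,
$$\zeta_0'=O(T|\zeta|),\qquad \zeta_k'=b_k\zeta_{k+1}+L\,\mathbf 1_{k=j}+O(T|\zeta|).$$
By Gronwall's inequality, $\zeta$ stays bounded on $[0,1]$ as $s\downarrow0$. The remainders are therefore at most $1$ for small $s$. Integrating successively from $k=r$ downwards gives
$$|\zeta_k(\tau)|\le C\quad(k>j),\qquad \zeta_k(\tau)\ge cL\tau^{j+1-k}-C\quad(1\le k\le j),$$
with $c,C>0$ independent of $L$. Choose $L$ so that $\zeta_i(1)\ge1$. Then (4) gives $\gamma_{ij}(s)\ge T^{r+1-i}$ for all small $s$, which is (5). $\square$

## 3 Class $\mathcal C_2$ systems

A system belongs to $\mathcal C_2$ when it has the four properties below. Symbols from Section 2 are redefined here.

**Property 3.1.** Its equations are
$$\begin{aligned}
\dot x&=F(\mu)x+G(y,\mu)y+\bar g(\mu)\Gamma(y,\mu)(u+\Delta),\\
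\dot y&=H(\mu)x+K(y,\mu)y,
\end{aligned}\tag{10}$$
with $x\in\mathbb R^n$, $y\in\mathbb R$, smooth data, and $\Gamma\ge\Gamma_0>0$. The constant $\mu$ lies in a known compact set.

**Property 3.2.** For some $r\ge2$ and all $\mu$, $HF^k\bar g=0$ for $0\le k<r-2$, and $b:=HF^{r-2}\bar g\ge b_0>0$.

**Property 3.3.** The zero dynamics are asymptotically stable. That is, $F-\bar gHF^{r-1}/b$ is Hurwitz on its invariant subspace $\{x:HF^kx=0,\ 0\le k\le r-2\}$.

**Property 3.4.** The measurement is $y$.

This is the class of [1], except that $\Gamma$ may be uncertain. A pair of gains $(\gamma_x,\gamma_y)$ is *assignable* if some controller makes the closed loop ISS and yields, for some $\beta\in\mathcal{KL}$ and all $\mu$,
$$|x(t)|\le\beta(|X(0)|,t)+\gamma_x(\|\Delta\|),\qquad |y(t)|\le\beta(|X(0)|,t)+\gamma_y(\|\Delta\|). \tag{11}$$
The relevant conditions will be
$$\lim_{s\to\infty}\frac{\gamma_x(s)}{s^{1-1/r}}=\infty,\qquad\lim_{s\to\infty}\gamma_y(s)=\infty, \tag{12}$$
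$$\liminf_{s\downarrow0}\frac{\min\{\gamma_x(s),\gamma_y(s)\}}{s}>0. \tag{13}$$

### 3.1 Preliminary results

Constants denoted by $C$ may change from line to line. They do not depend on $\mu$, $\Delta$, the initial state, or the numbers $a_0$ and $A$ introduced below. Put $b_*=b_0\Gamma_0$ and $\mathbf y=(y,\dot y,\dots,y^{(r-1)})$. The vector $\mathbf y$ is a smooth function of $(x,y,\mu)$ that vanishes at $(x,y)=0$.

**Lemma 4.** *There are $\lambda>0$, a nondecreasing function $\bar c\ge1$, and a $\mu$-dependent seminorm $Z=Z(x)\le C|x|$ with the following property. If*
$$\omega=\bar c(|y|)\Big(|\mathbf y|+\max_{1\le k<r}|y^{(k)}|^{(r-1)/k}\Big),$$
*then along (10)*
$$|x|\le C(Z+\omega),\qquad \dot Z\le-\lambda Z+\omega, \tag{14}$$
$$y^{(r)}=b\Gamma\,(u+\Delta)+f,\qquad b_*\le b\Gamma\le\bar c(|y|),\qquad |f|\le C(Z+\omega). \tag{15}$$

*Proof.* Put $p_0=y$ and $p_k=HF^{k-1}x$ for $1\le k\le r$. Then
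$$\dot p_k=p_{k+1}+\phi_k(y,\mu)+\mathbf 1_{k=r-1}\,b\Gamma(u+\Delta),\qquad 0\le k<r, \tag{16}$$
with $\phi_k$ smooth and $\phi_k(0,\mu)=0$. Hence, apart from the input term when $k=r$, the difference $y^{(k)}-p_k$ equals $\sum_{l<k}(d/dt)^{k-1-l}\phi_l$. Each differentiated term is a sum of products $\prod y^{(k_i)}$ with $1\le\sum k_i\le r-1$, multiplied by smooth functions of $(y,\mu)$. The whole sum is therefore at most $\omega$ in absolute value, if $\bar c$ is large enough.

Write $(p_1,\dots,p_{r-1})^T=\mathcal Ox$ and $\mathcal R=[\bar g,F\bar g,\dots,F^{r-2}\bar g]$. The matrix $\mathcal{OR}$ is anti-triangular with $b$ on its antidiagonal, so it is invertible. The projection $\Pi=I-\mathcal R(\mathcal{OR})^{-1}\mathcal O$ onto $\ker\mathcal O$ annihilates $\bar g$. On $\ker\mathcal O$ we have $\Pi F=F-\bar gHF^{r-1}/b$. Thus $F_0=\Pi F\Pi-(I-\Pi)$ is Hurwitz, and $z=\Pi x$ satisfies
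$$\dot z=F_0z+\Pi F(x-z)+\Pi Gy,\qquad |x-z|\le C|\mathcal Ox|.$$
Take $Z=|z|_P$ with $PF_0+F_0^TP=-I$. All these matrices are continuous in $\mu$. Compactness and an enlargement of $\bar c$ give (14) and (15). $\square$

For the rest of this subsection assume (12), and put $g(s)=\gamma_x(s)/s^{1-1/r}$. The prescribed gains enter the design through two functions.

The first is a smooth odd diffeomorphism $\psi$ of $\mathbb R$, with bounded derivatives of orders $1,\dots,r$ and $\psi'(Y)\ge1/(1+Y^2)$, such that for large $s$
$$\psi(s)\le\gamma_y(s),\qquad \bar c(\psi(s))\le\min\{s^{1/4},g(s)^{1/2}\}. \tag{17}$$
To obtain it, add to $\arctan$ sufficiently sparse translates of one smooth unit step on the positive half-line, and extend by oddness.

The second is a continuous increasing function $\Sigma$ such that, as $A\to\infty$,
$$A\le\Sigma(A)=o(A^r),\qquad \bar c(\psi(A))A^{r-1}=o\big(\gamma_x(\Sigma(A))\big). \tag{18}$$
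Take the inverse of $s\mapsto s^{1/r}g_1(s)$, where $g_1$ is positive, continuous, nondecreasing and unbounded, and $g_1(s)\le\min\{s^{1/2},g(s)^{1/(2r)}\}$ for large $s$. Then (18) follows from (17).

Let $Y=\psi^{-1}(y)$, $\mathbf Y=(Y,\dot Y,\dots,Y^{(r-1)})$ and $\langle\rho\rangle=(1+\rho^2)^{1/2}$. With positive constants $c_2,\dots,c_{r+1}$, define
$$\begin{gathered}
\sigma_1(\rho)=\operatorname{arsinh}\rho,\qquad \sigma_i(\rho)=c_i\rho\langle\rho\rangle^{i-2}\quad(i\ge2),\\
e_1=Y,\quad q_i=\sigma_i^{-1}(e_i),\quad e_{i+1}=Y^{(i)}+2\sigma_{i+1}(q_i),\quad V=\max_{1\le i\le r}|q_i|.
\end{gathered}$$
In particular, $e_r$ is a smooth function of $\mathbf Y$.

**Lemma 5.** *The constants $c_i$, and a constant $C_*$, can be chosen so that the following hold.*

1. *$|Y|\le\operatorname{arsinh}V$, and $|Y^{(k)}|+|y^{(k)}|\le CV\langle V\rangle^{k-1}$ for $1\le k<r$. Moreover,*
$$\omega\le C\bar c(\psi(V))V\langle V\rangle^{r-2},\qquad V\le C\Big(\exp|Y|+\max_{1\le k<r}|Y^{(k)}|^{1/k}\Big).$$
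2. *$|Y^{(r)}|\le C\langle V\rangle\big(|y^{(r)}|+V\langle V\rangle^{r-1}\big)$ and $\dot V\le C\big(|Y^{(r)}|+\langle V\rangle^r\big)$.*
3. *$\dot V\le-V$ wherever $|q_r|<V$ or $y^{(r)}\operatorname{sgn}e_r\le-C_*V\langle V\rangle^{r-1}$.*
4. *Changing the last $r-1$ entries of $\mathbf Y$ by at most $\delta\le1$ changes $e_r$ by at most $C\delta\langle V\rangle^{r-2}$.*

*Proof.* The definitions give $|Y|\le\sigma_1(V)$ and $|Y^{(k)}|\le3\sigma_{k+1}(V)$. The chain rule gives
$$y^{(k)}=\psi'(Y)Y^{(k)}+O\big(V\langle V\rangle^{k-1}\big),\qquad1\le k\le r. \tag{19}$$
The bounds on $y^{(k)}$ and $\omega$ follow. So does the bound on $Y^{(r)}$, because $1/\psi'(Y)\le C\langle V\rangle$. The upper bound on $V$ follows by induction from $q_1=\sinh Y$ and $c_{i+1}|q_{i+1}|^i\le|Y^{(i)}|+C\langle q_i\rangle^i$.

For each $i\ge1$, $\sigma_i'(\rho)$ is comparable to $\langle\rho\rangle^{i-2}$. Hence $\alpha_i=2\sigma_{i+1}\circ\sigma_i^{-1}$ satisfies $\alpha_i'(e_i)\le C\langle q_i\rangle$. From $\dot e_{i+1}=Y^{(i+1)}+\alpha_i'(e_i)\dot e_i$, induction gives
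$$|\dot e_i-Y^{(i)}|\le C_iV\langle V\rangle^{i-1},$$
with $C_i$ depending only on $c_2,\dots,c_i$. Choose $c_{i+1}$ so that $(c_{i+1}-C_i)\langle\rho\rangle^{i-1}\ge\sigma_i'(\rho)$ for all $\rho$. Then $\dot V\le-V$ wherever $|q_i|=V$ and $Y^{(i)}\operatorname{sgn}e_i\le-\sigma_{i+1}(V)$.

For $i<r$, the last inequality follows from $|q_{i+1}|\le|q_i|=V$. For $i=r$, it follows from (19) and the second hypothesis of point 3, if $C_*$ is large. This proves point 3. Since $\sigma_r'\ge c_r$, point 2 follows too.

For point 4, $e_2$ changes by at most $\delta$. If $e_i$ changes by at most $C\delta\langle V\rangle^{i-2}$, then $|\sigma_i^{-1}|$, and hence $\alpha_i'$, is at most $C\langle V\rangle$ between its two values. So $e_{i+1}$ changes by at most $C\delta\langle V\rangle^{i-1}$. $\square$

The *stabilizer* has state $(\vartheta,w,\hat Y)\in[0,\infty)\times\mathbb R\times\mathbb R^r$. Put
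$$m=2r+3,\qquad a=a_0+\vartheta,\qquad N=a^m,\qquad v=w+Ny,\qquad \hat Y_{r+1}=0.$$
Its equations are
$$\begin{aligned}
\dot\vartheta&=-\vartheta+h(y)+v^6,\\
\dot w&=-Nv-ma^{m-1}\big(-\vartheta+h(y)+v^6\big)y,\\
\dot{\hat Y}_i&=\hat Y_{i+1}+\tbinom ri N^i(Y-\hat Y_1),\qquad1\le i\le r,\\
u_1&=-a^r\tanh\hat e,\qquad \hat e=e_r(Y,\hat Y_2,\dots,\hat Y_r).
\end{aligned}\tag{20}$$
The function $h$ is smooth, even, nondecreasing on $[0,\infty)$, and zero at $0$. It is fixed in Lemma 7. The constant $a_0$ is chosen last, and every statement below holds for all sufficiently large $a_0$. In Lemmas 6–9, $u=u_1$. Equations (20) give
$$\dot v=N(\dot y-v),\qquad \dot a+a=a_0+h(y)+v^6\ge0. \tag{21}$$

**Lemma 6.** *There are constants $\kappa,\nu>0$ and continuous functions $E,W\ge0$ of the state, vanishing at the origin, such that*
$$|\hat Y-\mathbf Y|\le E\le a^\nu(W+C|\mathbf Y|),\qquad|\hat Y|\le a^\nu W, \tag{22}$$
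$$\dot E\le(-\kappa N+\nu\dot a/a)E+C|Y^{(r)}|,\qquad\dot W\le-\kappa N(W-C|Y|). \tag{23}$$

*Proof.* Let $T_N=\operatorname{diag}(N^{r-i})$ and $D_o=\operatorname{diag}(r-i)$, $1\le i\le r$. The vector $\tilde Y=T_N(\hat Y-\mathbf Y)$ satisfies
$$\dot{\tilde Y}=\big(NF_o+m(\dot a/a)D_o\big)\tilde Y-(0,\dots,0,Y^{(r)})^T,$$
where $F_o$ is a constant matrix with all eigenvalues equal to $-1$. Choose $P_o\ge I$ and $\kappa>0$ with $P_oF_o+F_o^TP_o\le-4\kappa P_o$. Let $\nu$ be the norm of $mD_o$ induced by $|\cdot|_{P_o}$, so that $\nu\ge m(r-1)$.

Put $E=|\tilde Y|_{P_o}$ and $W=a^{-\nu}|T_N\hat Y|_{P_o}$. Then (22) holds. By (21), $|\dot a|\le\dot a+2a$, which gives the first inequality of (23) once $\kappa N\ge2\nu$. The vector $T_N\hat Y$ satisfies the same linear equation with a forcing term of size $CN^r|Y|$. Since $N^{r-1}\le a^\nu$, the second inequality follows. $\square$

The function $\Theta=|(x,y)|+\vartheta+|v|+W$ is continuous, positive definite and proper on the closed-loop state space. By (20), (21) and (23), the variables $v,\vartheta,W$ form a cascade that is ISS with respect to $(x,y)$. Consequently, *an estimate of the form (2) for $|(x,y)|$ implies one for $|X|$*.

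Fix $\eta\in(0,1]$ with $C_*(2\eta)^r\le b_*/4$, and define
$$\Omega_A=\{V\le\eta A,\quad Z\le A^{r-1/2},\quad W\le A\}.$$
For large $A$, Lemmas 4 and 5 and (17) give, on $\Omega_A$,
$$\bar c(|y|)\le A^{1/4},\qquad\omega\le CA^{r-3/4},\qquad|f|\le CA^{r-1/2}. \tag{24}$$
The next two lemmas treat the times at which $a\le A$ and $a\ge A$, respectively.

**Lemma 7.** *One can choose $h$ and a nondecreasing unbounded function $R\ge1$, both independent of $a_0$, so that the following hold whenever $A\ge a_0$ and $\|\Delta\|\le\Sigma(A)$.*

1. *If $\Theta\le R(A)$, then $V,Z,W\le\eta A/8$.*
2. *Let $X\in\Omega_A$ on $I=[t_1-2,t_1]\cap[0,\infty)$, and suppose that $t_1>2$ or $\Theta(0)\le R(A)$. If $a(t_1)\le A$, then $V(t_1)\le\eta A/8$.*

*Proof.* Put $\varepsilon=\Sigma(A)A^{-r}+A^{-1/2}$, which tends to $0$. Below, $M\ge1$ is a nondecreasing function of the number $R$, enlarged finitely many times. It does not depend on $A$, $a_0$ or $h$. For its final version, let $R(A)\to\infty$ so slowly that
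$$M(R(A))\,\varepsilon^{1/r^2}\to0. \tag{25}$$
Then choose $h$ with $h(R(A))\ge A^3$ for large $A$. By (25), $M=o(A)$. Since $\Theta\le R$ implies $V,Z,W\le M$, point 1 follows.

For point 2 we use the classical interpolation inequality
$$|\varphi^{(k)}(t)|\le C\Big(\ell^{-k-1}\int_{t-\ell}^t|\varphi|+\ell^{l-k}\operatorname*{ess\,sup}_{[t-\ell,t]}|\varphi^{(l)}|\Big),\qquad0\le k<l. \tag{26}$$
It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $l$.

*Step 1: the output is small.* Integrating (21) gives
$$a\le8A\ \text{ on }I,\qquad\int_I\big(h(y)+v^6\big)\le8A. \tag{27}$$
On $I$ we have $|\dot y|\le CA$. Suppose that $|y|>R+1$ somewhere in $I$. Since either $I$ has length $2$ or $|y(0)|\le R$, we get $|y|>R$ on a subinterval of length $1/(CA)$. Then $\int_Ih(y)\ge A^2/C$, contradicting (27). Hence, by (15) and (24),
$$|y|\le R+1,\qquad|y^{(r)}|\le M(a^r+\varepsilon A^r)\quad\text{on }I. \tag{28}$$
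In particular, $|y^{(r)}|\le MA^r$ on $I$.

*Step 2: its derivatives are small.* We claim that
$$|y^{(k)}(t_1)|\le M\varepsilon^{1/r}A^k,\qquad1\le k<r. \tag{29}$$
Put $\tau=\varepsilon^{1/r}/A$, so that $A^{-1-1/(2r)}\le\tau\le1$. There are two cases.

Suppose first that some $t_0\in[t_1-\tau,t_1]\cap[0,\infty)$ satisfies $t_0=0$ or $a(t_0)\le A^{1/2}$. Put $\ell=\varepsilon^{-1/r}/A\le1$. If $t_0<\ell$, then $t_1<2$ and $\Theta(0)\le R$. In that event, extend $y$ to $[-1,0]$ by its Taylor polynomial of degree $r-1$ at $0$, which is bounded by $M$ there.

At the positive times of $[t_0-\ell,t_0]$, (21) gives $a\le3A^{1/2}$. So $|y|\le M$ and $|y^{(r)}|\le M\varepsilon A^r$ on this whole interval. By (26), $|y^{(k)}(t_0)|\le M\varepsilon^{k/r}A^k$. Taylor's formula on $[t_0,t_1]$, with $|y^{(r)}|\le MA^r$, then gives (29).

Otherwise $t_1>\tau$ and $a>A^{1/2}$ on $[t_1-\tau,t_1]$, so $N\ge A^3$ there. By (27) and Hölder's inequality, the mean of $|v|$ over either half of this interval is at most $(16A/\tau)^{1/6}\le CA^{1/2}$. Choose $t'$ in the first half with $|v(t')|\le CA^{1/2}$. We have $|\ddot y|\le MA^2$, by (28) if $r=2$ and by Lemma 5 if $r>2$. Thus (21) gives
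$$\tfrac d{dt}|v-\dot y|\le-A^3|v-\dot y|+MA^2,\qquad\int_{t'}^{t_1}|v-\dot y|\le A^{-3}(CA+\tau MA^2).$$
The mean of $|\dot y|$ over the second half is therefore at most $MA^{1/2}$. Applying (26) to $\dot y$, with $l=r-1$ and $\ell=\tau/2$, gives
$$|y^{(k)}(t_1)|\le M\big(\tau^{1-k}A^{1/2}+\tau^{r-k}A^r\big)\le M\big(A^{k-1/r}+\varepsilon^{1/r}A^k\big).$$
Since $\varepsilon\ge A^{-1/2}$, this proves (29).

*Step 3: conclusion.* Apply the chain rule to $Y=\psi^{-1}(y)$, using (28) and (29). At time $t_1$ it gives $|Y|\le M$ and $|Y^{(k)}|\le M\varepsilon^{1/r}A^k$. By Lemma 5(1) and (25),
$$V(t_1)\le M(1+\varepsilon^{1/r^2}A)=o(A).\qquad\square$$

**Lemma 8.** *There is a constant $C_0$, independent of $A$ and $a_0$, with the following property. Let $A\ge a_0$ and $\|\Delta\|\le\Sigma(A)$. If $X\in\Omega_A$ and $a\ge A$ on $[t_0,t_1]$, then on this interval*
$$|Y^{(r)}|\le Ca^{r+2},\qquad V(t)\le\exp(t_0-t)V(t_0)+C_0.$$

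*Proof.* By (15), (24) and Lemma 5(2), both $|Y^{(r)}|$ and $\dot V$ are at most $Ca^{r+2}$.

By Lemma 5(4), there is a constant $V_0$ such that $\hat e\operatorname{sgn}e_r\ge1$ whenever $E\le1$ and $|q_r|=V\ge V_0$. At such times,
$$y^{(r)}\operatorname{sgn}e_r\le-b_*\big(a^r/2-\Sigma(A)\big)+CA^{r-1/2}\le-b_*A^r/4\le-C_*V\langle V\rangle^{r-1}.$$
By Lemma 5(3), the function $\tilde V=(V-V_0)_+$ therefore satisfies
$$\dot{\tilde V}\le-\tilde V+Ca^{r+2}\mathbf 1_{E>1}. \tag{30}$$

To absorb the last term, put $Q=\log\max\{1,E\}$ and $J=(Q+\nu)/a$. By (22), $E\le Ca^{\nu+r}$, so $0<J\le1$. Where $E>1$, (23) gives $\dot Q\le-\kappa N/2+\nu\dot a/a$. Using $\dot a\ge-a$, we get
$$\dot J\le-\frac{\kappa N}{2a}-\frac{Q\dot a}{a^2}\le-\frac\kappa2a^{2r+2}+J.$$
Where $E\le1$, we have $\dot J=-\nu\dot a/a^2\le J$. Adding (30) gives $\frac d{dt}(\tilde V+J)\le-(\tilde V+J)+2$. The claim follows with $C_0=V_0+2$. $\square$

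**Lemma 9.** *There is $T>0$, independent of $A$, such that the following hold whenever $A\ge a_0$ and $\|\Delta\|\le\Sigma(A)$.*

1. *If $\Theta(0)\le R(A)$, the solution is complete and stays in $\Omega_A$.*
2. *If it stays in $\Omega_A$ from time $t_0$ on, it stays in $\Omega_{A/2}$ from time $t_0+T$ on.*

*Proof.* In point 1, the three inequalities defining $\Omega_A$ are initially strict, by Lemma 7(1). Suppose that they hold on $[0,t]$. If $a(t)\le A$, then $V(t)\le\eta A/8$ by Lemma 7(2). Otherwise, apply Lemma 8 from the last earlier time at which $a=A$, or from $0$ if there is none. This gives $V(t)\le\eta A/8+C_0\le\eta A/4$. Also, by (14), (23) and (24),
$$\dot Z\le-\lambda Z+CA^{r-3/4},\qquad\dot W\le-\kappa N(W-C\operatorname{arsinh}A). \tag{31}$$
So all three inequalities remain strict, and the solution cannot leave $\Omega_A$. Then $(x,y)$, $v$, $\vartheta$ and $W$ are bounded, and the solution is complete.

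In point 2, let $t\ge t_0+6$. If $a\le A$ somewhere in $[t_0+3,t]$, the same argument gives $V(t)\le\eta A/4$. If not, Lemma 8 gives $V(t)\le\exp(-3)\eta A+C_0\le\eta A/4$. By (31), $Z$ and $W$ meet the bounds of $\Omega_{A/2}$ after a time independent of $A$. $\square$

Exact rejection uses Levant's differentiator [17]:
$$\begin{aligned}
\dot\zeta_i&=\zeta_{i+1}-k_i|\zeta_1-Y|^{1-i/r}\operatorname{sgn}(\zeta_1-Y),\qquad1\le i<r,\\
\dot\zeta_r&\in-k_r\operatorname{Sgn}(\zeta_1-Y),
\end{aligned}\tag{32}$$
where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. The following is the Lyapunov form of Levant's theorem, normalized to degree one.

**Lemma 10** ([17, 20]). *For each $\Lambda>0$ there are $k_1,\dots,k_r>0$ and a continuous positive definite function $V_L$ on $\mathbb R^r$, of class $C^1$ away from $0$, such that:*

1. *$V_L(\rho^r\zeta_1,\rho^{r-1}\zeta_2,\dots,\rho\zeta_r)=\rho V_L(\zeta)$ for $\rho>0$.*
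2. *At each $\zeta\ne0$, the derivative of $V_L$ is at most $-1$ in every direction allowed by (32) with $Y=0$ and with $[-\Lambda,\Lambda]$ added to its last line.*

Two consequences are needed. First, if $|Y^{(r)}|\le\Lambda$ from time $t_0$ on, then $\zeta=\mathbf Y$ from time $t_0+V_L(\zeta(t_0)-\mathbf Y(t_0))$ on. Second, (32) is ISS with respect to $Y$. Indeed, upper semicontinuity on the compact set $\{V_L=1\}$ and homogeneity give a $c>0$ such that $\frac d{dt}V_L(\zeta)\le-1/2$ whenever $|Y|<cV_L(\zeta)^r$.

### 3.2 Closed-loop stability analysis

**Theorem 11.** *Let Properties 3.1–3.4 hold, and let $\gamma_x,\gamma_y$ be gains.*

1. *The pair $(\gamma_x,\gamma_y)$ is assignable if and only if (12) holds. In that case it is assigned by a controller of dimension $2r+2$, formed by (20), (32) and*
$$u=u_1+u_d,\qquad u_d\in-(D+1)\operatorname{Sgn}e_r(\zeta). \tag{33}$$
*The number $D$ can be taken arbitrarily large, and the whole closed-loop state tends to zero whenever $\|\Delta\|\le D$.*
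2. *The pair is assignable by a single-valued locally Lipschitz controller if and only if (12) and (13) hold. In that case it is assigned by the $C^\infty$ controller (20), of dimension $r+2$, with $u=u_1$.*

*Proof.* Write $S=\|\Delta\|$.

*Sufficiency in point 2.* Say that a bound holds *eventually* if it holds from some time on, where that time is bounded on bounded sets of initial states and is $0$ on a neighbourhood of the origin. Both requirements are uniform in $\mu$ and in the disturbances under consideration.

Let $A_*$ be the least $A\ge a_0$ with $\Sigma(A)\ge S$. Choose $A_0\ge a_0$, nondecreasing in $\Theta(0)$, with $R(A_0)\ge\Theta(0)$, and with $A_0=a_0$ when $\Theta(0)\le1$. By Lemma 9, the solution stays in $\Omega_{\max\{A_0,A_*\}}$. It lies in $\Omega_{A_*}$ for $t\ge T\lceil\log_2(A_0/a_0)\rceil$, hence eventually.

(a) Suppose that $S\ge\Sigma(a_0)$, so that $S=\Sigma(A_*)\ge A_*$. Eventually,
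$$|y|\le\psi(A_*)\le\gamma_y(S),\qquad\omega\le\omega_*:=C\bar c(\psi(A_*))A_*^{r-1}.$$
If $A_*\ge A_0$, these bounds hold from time $0$. If $A_*<A_0$, the solution stays in $\Omega_{A_0}$. In both cases (14) gives $Z\le C\omega_*$ eventually. By (14) and (18), eventually $|x|\le C\omega_*\le\gamma_x(S)$. The same two cases show that, at all times, $|x|-\gamma_x(S)$ and $|y|-\gamma_y(S)$ are bounded above in terms of $\Theta(0)$ alone.

(b) Suppose that $S\le\Sigma(a_0)$, so that $A_*=a_0$. The solution is bounded in terms of $\Theta(0)$. Since $a\ge a_0$ always, Lemma 8 gives $V\le C_0+1$ eventually. Then (14) and (21) give $Z+|v|+\vartheta+|\dot a|\le C$ eventually, so that $a\le2a_0$. By Lemma 8 and (23), eventually
$$|Y^{(r)}|\le Ca_0^{r+2},\qquad E\le Ca_0^{-r-1}. \tag{34}$$
From then on, Lemmas 4 and 5 give
$$\omega\le CV,\qquad|\hat e-e_r|\le CE,\qquad|Y^{(r)}|\le C\big(a_0^r(V+E)+Z+S\big).$$
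They also give constants $c_0,C_1>0$, independent of $a_0$, with
$$u_1\operatorname{sgn}e_r\le-a_0^r(c_0V-C_1E)\qquad\text{where }|q_r|=V. \tag{35}$$

Put $U=\max\{V,LE,Z/L\}$, with $L$ large and independent of $a_0$. Suppose that $U\ge LS/a_0^r$. For large $a_0$ there are three cases.

- If $U=Z/L$, then $\dot Z\le-\lambda Z+CZ/L\le-\lambda Z/2$.
- If $U=LE$, then $|Y^{(r)}|\le CL^2a_0^rE$. Since $m>r$, (23) gives $\dot E\le-E$.
- If $U=V=|q_r|$, then (35) gives $(u_1+\Delta)\operatorname{sgn}e_r\le-c_0a_0^rV/4$, while $|f|\le CLV$. Lemma 5(3) gives $\dot V\le-V$. It gives the same conclusion if $U=V>|q_r|$.

Thus $\dot U\le-\min\{1,\lambda/2\}U$. Since $|x|+|y|\le CU$, the quantity $|x|+|y|$ is bounded by an exponentially decaying multiple of the entry value of $U$, plus $CS/a_0^r$.

By (13), both gains dominate a positive multiple of $\min\{S,1\}$. Since $\Sigma(a_0)=o(a_0^r)$, for large $a_0$ we have $CS/a_0^r\le\min\{\gamma_x(S),\gamma_y(S)\}$ on $[0,\Sigma(a_0)]$.

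Now consider the excess $(|x|-\gamma_x(S))_++(|y|-\gamma_y(S))_+$. By (a) and (b), it is bounded and tends to zero as $t\to\infty$, uniformly in $\mu$, $\Delta$ and bounded initial states. Its supremum over time tends to zero uniformly as $X(0)\to0$. These properties yield a $\mathcal{KL}$ majorant, by the standard construction in [21, Proposition 2.5]. This proves (11).

The same argument applies with both gains replaced by a $\mathcal K_\infty$ function that dominates $CS/a_0^r$ for $S\le\Sigma(a_0)$ and both gains for larger $S$. The cascade property stated after Lemma 6 then gives ISS.

*Sufficiency in point 1.* Choose any $D\ge1$ with $\gamma_x(D),\gamma_y(D)\ge1$. The gains
$$\hat\gamma_x(s)=\max\{\gamma_x(s/3),\min\{s,1\}\},\qquad\hat\gamma_y(s)=\max\{\gamma_y(s/3),\min\{s,1\}\}$$
satisfy (12) and (13). Design (20) for them, with $\Sigma(a_0)\ge3D$. Then design (32) with $\Lambda$ equal to the first bound in (34).

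Along any solution, $\Delta+u_d$ acts as a disturbance of size at most $S+D+1$ on the loop just analysed. That loop is ISS and so is (32). Hence solutions are bounded and complete.

If $S>D$, this disturbance has size at most $3S$. Since $\hat\gamma_x(3S)=\gamma_x(S)$ and $\hat\gamma_y(3S)=\gamma_y(S)$, estimate (11) holds.

If $S\le D$, it has size at most $3D$, so (34) and (35) hold eventually. By Lemma 10, $\zeta=\mathbf Y$ after a further time that is bounded on bounded sets of initial states. From then on, where $|q_r|=V>0$,
$$(u_1+u_d+\Delta)\operatorname{sgn}e_r\le-c_0a_0^rV+C/a_0-1\le-c_0a_0^rV.$$
As in the first and third cases above, $\max\{V,Z/L\}$ decays exponentially.

For initial states near the origin, (34) and (35) hold from time $0$. The convergence time of $\zeta$ then tends to zero with $X(0)$, and $(x,y)$ has bounded speed in the meantime. Hence $|(x,y)|$ has a $\mathcal{KL}$ bound, uniformly for $S\le D$.

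This proves (11) for all $S$. The controller variables, including $\zeta$, form an ISS cascade driven by $(x,y)$. Therefore the closed loop is ISS, and $X\to0$ when $S\le D$.

*Necessity of (12).* Fix $\mu$ and a controller that assigns the gains. We claim that, for each $L\ge1$ and all large $S$, every solution with $|X(0)|\le1/2$ and $\Delta\equiv S$ satisfies
$$\max_{0\le t\le1}|x(t)|>LS^{1-1/r}. \tag{36}$$
Suppose not, and let $B\ge1$. Let $t_*$ be the first time at which $|y|=B$, $|\chi|=1$ or $t=1$. On $[0,t_*]$, the quantities $u$, $\dot\chi$ and $\phi_k(y,\mu)$ are bounded independently of $S$.

For large $S$, (16) gives $\dot p_{r-1}\ge b_*S/2$ there. Since $|p_{r-1}|\le CLS^{1-1/r}$, it follows that $t_*\le CLS^{-1/r}$. Integrating the remaining $r-1$ equations of (16) gives
$$|y(t_*)|\le\tfrac12+CL^r+o(1),\qquad|\chi(t_*)|\le\tfrac12+o(1)\qquad(S\to\infty),$$
with $C$ independent of $B$. For $B=1+CL^r$ and large $S$, none of the three events defining $t_*$ occurs. This contradiction proves (36). Taking $X(0)=0$ in (11) gives the first half of (12).

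Suppose next that $\gamma_y$ is bounded, and take $X(0)=0$ and $\Delta\equiv S$. Then $y$ is bounded independently of $S$. Hence so are $\chi$ and $u$ on some fixed initial interval. On that interval, variation of constants gives
$$y(t)=\int_0^tk(t-t')\,\Gamma\,(u+S)\,dt'+O(1),\qquad k(t)=\int_0^tH\exp(Ft')\bar g\,dt'.$$
Since $k(t)=bt^{r-1}/(r-1)!+O(t^r)$, we have $y(t)\to\infty$ as $S\to\infty$ for small fixed $t>0$. This contradiction proves the second half of (12).

*Necessity of (13).* Let the controller be locally Lipschitz. By (2), the origin is an equilibrium when $\Delta=0$, so $u$ vanishes there. Take $X(0)=0$ and $\Delta\equiv S$, with $S$ small. Gronwall's inequality gives $|X(t)|+|u(t)|\le C'St$ on $[0,1]$, with $C'$ independent of $S$. By (15) and (16), both $y^{(r)}$ and $\dot p_{r-1}$ are at least $b_*S/2$ on a fixed interval $[0,t_2]$. So $|y(t_2)|$ and $|x(t_2)|$ are at least a positive multiple of $S$, and (11) gives (13). $\square$

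**Remark 3.1.** Point 2 contains the conclusion of [1, Theorem 5]: choose gains that are as small as desired up to the given disturbance bound. In addition, the same controller keeps the loop ISS for every larger disturbance.

**Remark 3.2.** The threshold $s^{1-1/r}$ also limits ultimate bounds. Under any controller that makes the loop ISS, alternate pulses of height $S$ and length $1$ with rests long enough for $|X|$ to fall below $1/2$. By (36), $\limsup_{t\to\infty}|x(t)|\ge LS^{1-1/r}$ for every $L$ and all sufficiently large $S$.

## 4 Examples

The system
$$\dot z=-z+\xi_1^3,\qquad\dot\xi_1=z+\mu_1\xi_1\exp(\xi_1^2)+\xi_2+d_1,\qquad\dot\xi_2=\mu_2\xi_2^3+(2+\mu_3)(u+\Delta_m)+d_2,$$
with $|\mu_i|\le1$, belongs to $\mathcal C_1$ with $r=2$. For any $\varepsilon,D>0$, Theorem 3 gives a static feedback with
$$\gamma_{11}(s)=\varepsilon\min\{s^2,\log(1+s)\},\qquad\gamma_{12}(s)=\gamma_{22}(s)=\varepsilon\log\big(1+(s-D)_+\big).$$
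The effect of $d_1$ on $\xi_1$ is then at most quadratic for small amplitudes and logarithmic for large ones. Matched disturbances of size at most $D$ add nothing to the bound. No controller of the form (1) can assign $\gamma_{11}(s)=Cs^p$ with $p>2$.

The system
$$\dot x_1=x_2,\qquad\dot x_2=x_3+\mu_1(1+y^2)(u+\Delta),\qquad\dot x_3=-x_3+y^2,\qquad\dot y=x_1+\mu_2y\exp(y^2),$$
with $1\le\mu_1\le10$ and $|\mu_2|\le1$, belongs to $\mathcal C_2$ with $r=3$. Take $\gamma_y(s)=\varepsilon\log(1+s)$. By Theorem 11, the gain $\gamma_x(s)=\varepsilon s^p$ is assignable exactly when $p>2/3$. It is assignable by a smooth controller exactly when $2/3<p\le1$. With the module (33), one can assign
$$\gamma_y(s)=\varepsilon\log\big(1+(s-D)_+\big),\qquad\gamma_x(s)=s^{2/3}\gamma_y(s).$$
No gain that is $O(s^{2/3})$ at infinity can be assigned to $x$.

## 5 Conclusions

For $\mathcal C_1$, unbounded gains from a disturbance to the coordinates at or before its point of entry are limited only by a power law at zero. For $\mathcal C_2$, the only limits are at infinity: the output gain must be unbounded and the state gain must outgrow $s^{1-1/r}$. Requiring a smooth controller for $\mathcal C_2$ adds exactly one condition, a linear lower bound at zero.

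These statements concern locally bounded, time-invariant controllers that make the whole loop ISS, with exact measurements. The constructions use large gains, and neither control effort nor sensitivity to measurement noise is optimized here.
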